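# The Optimal Spectral Gap of Unbiased Resampling at the Rank Threshold in Gaussian Particle Ensembles: An Entropy Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Lam showed that the spectral gap left by multinomial or residual resampling closes at the rank threshold of the scheme. We determine the largest gap that unbiased resampling can retain at the highest possible threshold. The ensemble consists of $N$ independent standard Gaussian particles in $\mathbb R^d$. The weights $w_i$ are deterministic, the limiting law of $Nw_i$ charges $(0,1)$, and the surplus $k=\sum_i\min(Nw_i,1)-d$ satisfies $0\le k=o(N)$. We consider all unbiased schemes that keep full rank almost surely and have a deterministic limiting count law, including schemes that inspect the particles. The largest gap attainable with probability tending to one is asymptotic to $x^2/(\Phi N^2)$, where
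$$\int_{k/2}^{x}\frac{(2y-k)^2}{4y}\,dy=NH,$$
$H$ is the mean survival entropy, and $\Phi$ is a mean reciprocal count. Inspecting the particles improves the leading term exactly when $k=O(\sqrt N)$. In that window the count law does not determine the gap. The scheme attaining the bound is exactly unbiased at every $N$, but takes exponential time.

## I. Introduction

A resampled ensemble spans the state space only if enough distinct particles survive. Song and Lam [1, Theorem 18 and Corollary 21] located this transition for multinomial and residual resampling. If $d/N\to c$ and a fraction $p$ of the particles survives, their lower benchmark for the spectral gap is $(\sqrt p-\sqrt c)^2$, and the gap tends to zero at $c=p$. Their definition of unbiasedness also admits schemes whose counts depend on the particles. We ask how far such schemes can move the threshold, and how large a gap they can keep there.

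### A. Finite-sample results

Particle $i$ survives with probability at most $\min(Nw_i,1)$. For Gaussian particles, full rank can therefore be guaranteed only if the surplus $k$ is nonnegative, and this condition is sufficient. When $k=0$, every rank-preserving scheme that ignores the particles has expected gap at most $2/d^2$ (Proposition 1).

### B. High-dimensional limit

Under the assumptions of the abstract, Theorems 2 and 3 identify the optimal gap throughout the critical regime $0\le k=o(N)$. Unbiasedness leaves about $e^{NH}$ survivor sets to choose from. The best scheme uses this choice to reach a large deviation of the smallest Wishart eigenvalue that has probability about $e^{-NH}$.

The construction must find these exponentially rare sets for almost every ensemble. It must also sample them so that each particle has its prescribed mean count *conditionally on the ensemble*. Both requirements follow from a decay estimate for Hermite coefficients.

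### C. Consequences

The optimal gap is asymptotic to $2H/(\Phi N)$ when $k=o(\sqrt N)$. When $k\asymp\sqrt N$, it exceeds the bound for schemes that ignore the particles by an explicit factor. When $\sqrt N\ll k\ll N$, systematic resampling in order of weight is already optimal to leading order.

### D. Relation to prior work

The spectral limit theorems of [1], and the main theorems of its sequel [2], use counts independent of the particles. Schemes that inspect the particles have been designed to reduce variance [3], [4] or to balance prescribed linear statistics [5].

Column subset selection treats the smallest singular value without unbiasedness or multiplicities. In our normalization, the worst-case guarantees of [6] have order $(k+1)^2/N^2$. The order $1/N$ for square submatrices is the one predicted by the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [7], whose rank-two case is proved in [8]. Shmalo [9] determined the opposite extreme, the worst square submatrix of a Gaussian matrix. Our contribution is the sharp dependence on the surplus and on the weights under exact unbiasedness, with a converse covering all multiplicities.

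Several ingredients are borrowed. Balancing entropy against a tail probability is the principle of the random energy model [10]. The rate function comes from the Gross–Witten model [11], [12], and the link between hard edges and group integrals is classical [13]. Lemma S.3 is related to the anti-concentration estimates of [14], [15], and uses restriction to Gaussian circles as in [16].

### E. Notation

We write $Y_A$ for the columns of $Y$ indexed by $A$, and $Y^+$ for the pseudoinverse. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Gaussian $L^q$ norms. A Gaussian matrix has independent standard normal entries. The component of $g$ of Hermite degree $l$ is $g^{(l)}$. "With high probability" means with probability tending to one.

## II. Resampling Model, Assumptions, and Conventions

### A. Particles and counts

Let $X\in\mathbb R^{d\times N}$ be Gaussian. The weights $w_i\ge0$ are deterministic and sum to one, and $\lambda_i=Nw_i$. A *scheme* produces random counts $n_i\in\mathbb Z_{\ge0}$ such that

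- **(A1)** $\sum_i n_i=N$;
- **(A2)** $\mathbb E[n_i\mid X]=\lambda_i$.

The resampled matrix is $S=N^{-1}XDX^\top$, where $D=\operatorname{diag}(n_i)$. Its *gap* is $\lambda_{\min}(S)$.

A scheme is *rank-preserving* if $S$ is invertible almost surely, and *weight-only* if its counts are independent of $X$. A sequence of schemes is *regular* if its count law $N^{-1}\sum_i\delta_{n_i}$ converges weakly in probability to a deterministic law.

### B. Asymptotic assumptions

Put $k_N=\sum_i\min(\lambda_i,1)-d$. We assume

- **(A3)** $N^{-1}\sum_i\delta_{\lambda_i}\Rightarrow\rho$, with $\rho((0,1))>0$;
- **(A4)** $0\le k_N=o(N)$.

Thus $d/N\to p_*:=\int\min(\lambda,1)\,\rho(d\lambda)>0$.

### C. Entropy and rate function

Let $h(u)=-u\log u-(1-u)\log(1-u)$ on $[0,1]$, and $h(u)=0$ for $u>1$. Let $\varphi$ interpolate linearly between $\varphi(0)=0$ and the values $\varphi(j)=1/j$ at positive integers. The constants
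$$H=\int h\,d\rho,\qquad \Phi=\int\varphi\,d\rho$$
are positive. For $a,x\ge0$, define
$$I(a,x)=\int_0^x\frac{(2y-a)_+^2}{4y}\,dy.$$
Then $I(0,x)=x^2/2$, and for $x\ge a/2>0$,
$$I(a,x)=\frac{x^2}{2}-ax+\frac{3a^2}{8}+\frac{a^2}{4}\log\frac{2x}{a}.$$
The function $I$ is continuous and homogeneous of degree two. It is convex and nonincreasing in $a$, and strictly increasing in $x\ge a/2$. Define $x_N$ and $\gamma_N$ by
$$I(k_N,x_N)=NH,\qquad \gamma_N=\frac{x_N^2}{\Phi N^2}.\tag{1}$$

## III. The Finite-Sample Rank Threshold

**Proposition 1 (Rank threshold).** *A rank-preserving scheme exists if and only if $k_N\ge0$. If $k_N=0$, every rank-preserving weight-only scheme satisfies $\mathbb E\lambda_{\min}(S)\le2/d^2$.*

Hence $p_*$ is the highest limiting ratio $d/N$ at which full rank can be guaranteed.

## IV. The Optimal Spectral Gap

**Theorem 2 (Attainment).** *Under (A3)–(A4), there is a regular sequence of rank-preserving schemes, with $n_i\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$, such that for every $\varepsilon>0$,*
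$$\mathbb P\big(\lambda_{\min}(S)\ge(1-\varepsilon)\gamma_N\big)\to1.$$
*Its limiting count law is that of systematic resampling in order of weight. If $k_N/\sqrt N\to\infty$, the latter scheme itself has the stated property.*

**Theorem 3 (Converse).** *Assume (A3)–(A4), fix $\varepsilon>0$, and consider any sequence of rank-preserving schemes.*

*(i) If the sequence is regular, or if $k_N=o(\sqrt N)$, then*
$$\limsup_N\,\mathbb P\big(\lambda_{\min}(S)\ge(1+\varepsilon)\gamma_N\big)<1.$$

*(ii) Without either condition, the same holds with $\gamma_N$ replaced by $\gamma_N\Phi/p_*^2$.*

*(iii) If the schemes in (i) are weight-only, then*
$$\limsup_N\,\mathbb P\Big(\lambda_{\min}(S)\ge\frac{k_N^2}{4\Phi N^2}+\varepsilon\gamma_N\Big)<1.$$

**Corollary 4 (Three critical scales).** *Assume (A3)–(A4) and $k_N/\sqrt N\to\kappa\in[0,\infty]$.*

*(i) If $\kappa=0$, then $N\gamma_N\to2H/\Phi$.*

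*(ii) If $0<\kappa<\infty$, then $N\gamma_N\to\xi^2/\Phi$, where $I(\kappa,\xi)=H$. The ratio of $\gamma_N$ to the weight-only level $k_N^2/(4\Phi N^2)$ tends to $(2\xi/\kappa)^2>1$. As $\kappa\to\infty$, this factor equals $1+(2+o(1))(12H/\kappa^2)^{1/3}$.*

*(iii) If $\kappa=\infty$, then $\gamma_N\sim k_N^2/(4\Phi N^2)$.*

As an example, take the profile $\frac12\delta_{1/2}+\frac12\delta_{3/2}$ of [1], with $4\mid N$. The multinomial and residual thresholds are about $0.585$ and $0.697$, whereas $p_*=3/4$. Here $H=\frac12\log2$ and $\Phi=5/8$. At $d=3N/4$ the optimal gap is asymptotic to $8\log2/(5N)$. Rank-preserving weight-only schemes have expected gap at most $32/(9N^2)$.

## V. Unbiased Selection of Nearly Square Submatrices

Let $\mathcal W_{d,k}$ be the law of $YY^\top$ for a Gaussian $d\times(d+k)$ matrix $Y$. Its density is proportional to $(\det W)^{(k-1)/2}e^{-\operatorname{tr}W/2}$. Denote its eigenvalues by $\ell_1\le\dots\le\ell_d$, and put $P_{d,k}(t)=\mathbb P(\ell_1\ge t)$.

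**Lemma 5 (Hard-edge rate).** *Let $d\to\infty$, $s=o(d)$ and $\liminf s^2/d>0$. Suppose $k/s\to a\in[0,\infty)$ and $\sqrt{td}/s\to x\in(0,\infty)$.*

*(i) For each fixed $q$, $\limsup s^{-2}\log\mathbb P(\ell_q\ge t)\le-I(a,x)$.*

*(ii) If also $s^2=O(d)$ and $k\ge1$, then $s^{-2}\log P_{d,k}(t)\to-I(a,x)$.*

The next result is the main step toward Theorem 2.

**Theorem 6 (Selection with exact inclusion probabilities).** *Fix $r\ge2$ and $\eta>0$, and let $d\to\infty$. Let $Y$ be Gaussian, with $d$ rows and with columns grouped into blocks of size $r$. Give block $b$ an integer quota $1\le\alpha_b\le r-1$, where $\sum_b\alpha_b=d+k$ and $0\le k=O(\sqrt d)$. Suppose $\liminf t>0$ and*
$$I(k,\sqrt{td})\le\sum_b\log\binom r{\alpha_b}-\eta d.$$
*Then there is a random set $A$ of exactly $d+k$ columns such that*
$$\mathbb P(i\in A\mid Y)=\alpha_b/r\quad\text{for }i\text{ in block }b,\qquad \mathbb P(Y_AY_A^\top\succeq tI_d)\to1.$$

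## VI. Discussion and Limitations

First, the proofs use Gaussian particles, identity covariance and deterministic weights. They do not cover likelihood-driven weights.

Second, the converse concerns levels reached with high probability by rank-preserving schemes. Rank preservation prevents a scheme from discarding many particles on a rare event in order to keep more on the typical event. Unless $k_N=o(\sqrt N)$, the sharp constant is proved only for regular schemes. For other schemes Theorem 3(ii) loses the factor $\Phi/p_*^2$, which is $10/9$ in the example above.

Third, the optimal scheme enumerates exponentially many subsets. We give no efficient implementation.

Fourth, for $k_N\gg\sqrt N$ only the leading term is determined, and the regime $c<p_*$ is not treated.

## VII. Conclusion

For Gaussian ensembles, unbiased resampling can move the rank threshold of [1] to $p_*$ and no further. Under (A3)–(A4), equation (1) gives the largest gap that regular rank-preserving schemes can retain there. When the surplus is $O(\sqrt N)$, this gap depends on the survival entropy as well as on the count law.

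# Supplementary Material

## S.0. Tool Inventory

**Tool 1 (Concentration and comparison [17]–[19]).**

(a) An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean, or its median, by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$. The vector of singular values is $1$-Lipschitz in the Frobenius norm.

(b) For $m\le M$, the least singular value of a Gaussian $m\times M$ matrix is at least $\sqrt M-\sqrt m-u$, except with probability at most $e^{-u^2/2}$.

(c) For Gaussian $U$ and fixed $K,K'$, we have $\mathbb E\|KUK'\|\le\|K\|_F\|K'\|+\|K\|\|K'\|_F$.

(d) For $R\ge1$, hypercontractivity gives $\|g\|_{1+R}^2\le\sum_lR^l\|g^{(l)}\|_2^2$.

(e) For $q<d$, an $L$-Lipschitz function of a uniform orthonormal $q$-frame in $\mathbb R^d$ deviates from its mean by more than $u$ with probability at most $2e^{-c_0du^2/L^2}$, where $c_0>0$ is absolute.

**Tool 2 (Zonal polynomials [20, Sections 7.2, 7.6, 9.7]).** For a partition $\mu$, let $C_\mu$ be the zonal polynomial, and let $\operatorname{hk}(2\mu)$ be the product of the hook lengths of $(2\mu_1,2\mu_2,\dots)$. Set $[d]_\mu=\prod_{(u,v)\in\mu}(d+2v-u-1)$, where $u$ indexes rows and $v$ columns.

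(a) Appending zero eigenvalues does not change $C_\mu$, and $C_\mu(I_d)=2^{|\mu|}|\mu|!\,[d]_\mu/\operatorname{hk}(2\mu)$.

(b) For $k=2b+1$, Khatri's formula reads
$$P_{d,k}(t)=e^{-td/2}\sum_{\mu_1\le b}\frac{t^{|\mu|}[d]_\mu}{\operatorname{hk}(2\mu)}.$$

(c) For a Gaussian $m\times M$ matrix $Y$, the generalized Laguerre polynomials $\mathcal L_\mu$ are indexed by partitions with at most $\min(m,M)$ rows. They form an orthogonal basis of the $L^2$ functions invariant under left and right orthogonal multiplication. When normalized to have leading term $C_\mu(YY^\top)$, they satisfy $\|\mathcal L_\mu\|_2^2=c_\mu[m]_\mu[M]_\mu$, where $c_\mu>0$ depends only on $\mu$.

**Tool 3 (A symplectic integral).** For Haar-distributed $U$ in the compact group $\mathrm{Sp}(2b)$, one has [21]
$$\mathcal J_b(y):=\sum_{\mu_1\le b}\frac{y^{2|\mu|}}{\operatorname{hk}(2\mu)}=\mathbb Ee^{y\operatorname{tr}U}.$$
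If $s\to\infty$, $2b/s\to a$ and $y/s\to x$, then
$$s^{-2}\log\mathcal J_b(y)\to x^2/2-I(a,x).\tag{2}$$

For $a=0$, this follows from $1\le\mathcal J_b(y)\le e^{2by}$. For $a>0$, the cosines $z_j$ of the $b$ eigenangles have density proportional to $\prod_{i<j}(z_i-z_j)^2\prod_j(1-z_j^2)^{1/2}$. The large deviation principle for logarithmic gases [22] and Varadhan's lemma give
$$b^{-2}\log\mathcal J_b(\tau b)\to2\sup\Big\{\tau c_1-\sum_{n\ge1}c_n^2/n\Big\},$$
where the $c_n$ range over the Fourier coefficients of symmetric probability measures on the circle. By [11], [12], the supremum is $\tau^2/4$ for $\tau\le1$, and $\tau-\frac34-\frac12\log\tau$ for $\tau\ge1$. The limit is thus $\tau^2/2-I(2,\tau)$, and homogeneity gives (2).

## S.1. Proof of Proposition 1

**Sorted rounding.** Arrange nonnegative numbers $\lambda_i$ with integer sum in increasing order, and let $\Lambda_i$ be their partial sums. For $V$ uniform on $[0,1)$, put
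$$n_i=\lfloor\Lambda_i+V\rfloor-\lfloor\Lambda_{i-1}+V\rfloor.$$
This is systematic resampling in order of weight. It is unbiased, and it rounds the sum over each run of consecutive indices up or down. The values in $[j,j+1)$ form a run. Therefore, for every integer $j\ge0$,
$$\#\{i:n_i>j\}\ \text{ is the floor or ceiling of }\ \sum_i\min\{(\lambda_i-j)_+,1\}.\tag{3}$$

Under (A3), property (3) forces the count law to converge to the law with masses $\int(1-|\lambda-j|)_+\,\rho(d\lambda)$. In particular, $N^{-1}\sum_i\varphi(n_i)\to\Phi$, uniformly over the outcomes.

**Rank.** Almost surely, any $d$ columns of $X$ are linearly independent. So (3) with $j=0$ gives full rank when $k_N\ge0$. Conversely, $\mathbb P(n_i>0)\le\min(\lambda_i,1)$, so the expected number of survivors is at most $d+k_N$.

**The case $k_N=0$.** A rank-preserving scheme now has exactly $d$ survivors. Condition on the counts of a weight-only scheme, and restrict $X$ and $D$ to the survivors. The least right singular vector $v$ is uniform and independent of $\ell_1$. Testing on the corresponding left singular vector gives $N\lambda_{\min}(S)\le\ell_1\,v^\top Dv$. Finally, $\mathbb Ev^\top Dv=N/d$, and $\mathbb E\ell_1\le2/d$ because $P_{d,0}(t)\le P_{d,1}(t)=e^{-td/2}$. ∎

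## S.2. Proof of Lemma 5

**The least eigenvalue.** Since $P_{d,k}$ increases with $k$, we may assume $k=2b+1$, rounding up for the upper bound and down for the lower bound. In Tool 2(b), $0\le[d]_\mu\le(d+k)^{|\mu|}$. Hence
$$P_{d,k}(t)\le e^{-td/2}\mathcal J_b\big(\sqrt{t(d+k)}\big),$$
and (2) proves (i) for $q=1$.

For (ii), set $y^2=(1-\varepsilon)td=O(d)$. If $\mu$ has at most $\varepsilon d$ rows, then $t^{|\mu|}[d]_\mu\ge y^{2|\mu|}$. If $\mu$ has exactly $j$ rows, deleting its first column divides $\operatorname{hk}(2\mu)$ by at least $(j!)^2$. Partitions with more than $\varepsilon d$ rows therefore contribute to $\mathcal J_b(y)$ at most
$$\mathcal J_b(y)\sum_{j>\varepsilon d}\frac{y^{2j}}{(j!)^2}=o(\mathcal J_b(y)).$$
So $P_{d,k}(t)\ge(1-o(1))e^{-td/2}\mathcal J_b(y)$. Apply (2) and let $\varepsilon\downarrow0$.

**The $q$-th eigenvalue.** The ordered eigenvalues have density
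$$Z_{d,k}^{-1}\prod_{i<j}(\ell_j-\ell_i)\prod_i\ell_i^{(k-1)/2}e^{-\ell_i/2},\qquad Z_{d,k}=\frac{2^{d(d+k)/2}}{\pi^{d/2}}\prod_{i=1}^d\Gamma(\tfrac i2)\Gamma(\tfrac{k+i}2).$$
Let $P^{[j]}_{d,k}$ be the probability that exactly $j$ eigenvalues lie below $t$. For $j\ge1$, bound $\ell_i-\ell_1$ by $\ell_i$ and integrate $\ell_1$ over $[0,t]$. This gives
$$P^{[j]}_{d,k}\le2t^{(k+1)/2}\frac{Z_{d-1,k+2}}{Z_{d,k}}P^{[j-1]}_{d-1,k+2}.$$
The ratio of normalizing constants is at most $C(d+k)^{(k+1)/2}$. The prefactor is thus at most $e^{O((k+1)\log d)}=e^{o(s^2)}$. Iterate down to $j=0$ and sum over $j<q$. ∎

## S.3. Three Lemmas on Gaussian Densities

Let $Y$ be a Gaussian $d\times M$ matrix, with $M=d+k\ge d$. Define
$$f(Y)=\text{const}\cdot\det(YY^\top)^{1/2}\,\mathbf 1\{YY^\top\succeq tI_d\},\qquad \mathbb Ef=1.\tag{4}$$
Tilting by $\det^{1/2}$ turns $\mathcal W_{d,k}$ into $\mathcal W_{d,k+1}$, which lets the argument include $k=0$.

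**Lemma S.1 (Marginals of the density).** *Let $0<t\le t_0$ and $0<\varepsilon<1$.*

*(i) $\|f\|_2^2\le(M+1)P_{d,k+2}(t)/P_{d,k+1}(t)^2$.*

*(ii) If $B$ consists of the first $m\le(1-\varepsilon)d$ rows of $Y$, then $\|\mathbb E[f\mid B]\|_2\le C(\varepsilon,t_0)$ for large $d$.*

*Proof.* (i) The tilting identity gives
$$\|f\|_2^2=\frac{\mathbb E\det YY^\top}{(\mathbb E\det(YY^\top)^{1/2})^2}\cdot\frac{P_{d,k+2}(t)}{P_{d,k+1}(t)^2}.$$
The determinant is a product of independent $\chi_j^2$ variables, $k<j\le M$. From $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$ we get $(\mathbb E\chi_j)^2\ge j^2/(j+1)$. The first ratio is therefore at most $M+1$.

(ii) Let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $B$. Let $B'$ consist of the other $n=d-m$ rows. Given $B$, the vectors $u_i=B'v_i$ are independent standard Gaussians, and $W'=B'B'^\top-\sum_iu_iu_i^\top$ is independent of them, with law $\mathcal W_{n,k}$. Also $\det YY^\top=\det W'\prod_i\sigma_i^2$.

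Up to a null set, the event in (4) requires $\min_i\sigma_i^2>t$. By Schur complementation it is then equivalent to
$$W'\succeq tI_n+\sum_ia_iu_iu_i^\top,\qquad a_i=\frac t{\sigma_i^2-t}.$$
Hence $\mathbb E[f\mid B]=F/\mathbb EF$, where
$$F=\mathbf 1\{\min_i\sigma_i^2>t\}\,\Psi(a)\prod_i\sigma_i,\qquad \Psi(a)=\mathbb P\Big(W\succeq tI_n+\sum_ia_iu_iu_i^\top\Big),$$
and $W\sim\mathcal W_{n,k+1}$ is independent of the $u_i$.

The density of $W$ contains a nonnegative power of the determinant. Translation therefore gives, for $K,\Delta\succeq0$,
$$\mathbb P(W\succeq K+\Delta)\ge e^{-\operatorname{tr}\Delta/2}\,\mathbb P(W\succeq K).$$
Take $\Delta=\delta u_iu_i^\top$ with $\delta\ge0$. Both factors on the right decrease with $|u_i|$ when everything else is fixed. Chebyshev's association inequality yields
$$\Psi(a)\ge\Psi(a+\delta e_i)\ge(1+\delta)^{-n/2}\Psi(a).$$
Thus $\log\Psi$ is nonincreasing and $(n/2)$-Lipschitz in each coordinate.

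Put $\sigma_*=\varepsilon\sqrt d/4$, and define $\widetilde F$ by replacing each $\sigma_i$ in $F$ with $\max(\sigma_i,\sigma_*)$. Then $F\le\widetilde F$, with equality with high probability by Tool 1(b). For large $d$, the Lipschitz constant of $\log\widetilde F$ in each $\sigma_i$ is at most
$$\sigma_*^{-1}+4nt\sigma_*^{-3}=O(d^{-1/2}).$$
So $\log\widetilde F$ is an $O(1)$-Lipschitz function of $B$. Tool 1(a) gives $\|\widetilde F\|_2\le C\operatorname{med}\widetilde F$, while $\mathbb EF\ge\frac14\operatorname{med}\widetilde F$. ∎

Only even Hermite degrees occur in $f$. Let $\psi_j(m)$ be the squared norm of the conditional expectation of $f^{(2j)}$ given $m$ columns. Define $\zeta_j(m)$ in the same way with $m$ rows.

**Lemma S.2 (Columns versus rows).** *The function $\psi_j$ is nondecreasing and convex on $\{0,\dots,M\}$. For $m\le m'\le d$,*
$$\psi_j(m)\le\Big(1-\frac{m'-m}{3d}\Big)^{\min(j,d)}\zeta_j(m').$$

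*Proof.* The function $f^{(2j)}$ is symmetric in its independent columns. Its Hoeffding decomposition writes $\psi_j(m)$ as a nonnegative combination of the functions $\binom ml$. This proves the first claim.

Hermite projections preserve orthogonal invariance, and $\mathcal L_\mu$ is orthogonal to the invariant polynomials of lower degree. Hence $\mathcal L_\mu$ has pure Hermite degree $2|\mu|$. It is obtained from its leading term by replacing monomials with the corresponding products of Hermite polynomials. Integrating out rows or columns kills the products that involve them. By Tool 2(a), what remains is $\mathcal L_\mu$ of the submatrix, or zero if $\mu$ has too many rows.

Let $f_\mu$ be the component of $f$ along $\mathcal L_\mu$. Tool 2(c) now gives
$$\psi_j(m)=\sum_{|\mu|=j}\|f_\mu\|_2^2\frac{[m]_\mu}{[M]_\mu},\qquad \zeta_j(m')=\sum_{|\mu|=j}\|f_\mu\|_2^2\frac{[m']_\mu}{[d]_\mu}.$$
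If $\mu$ has more than $m$ rows, then $[m]_\mu=0$. Otherwise $[M]_\mu\ge[d]_\mu$, and every factor of $[m]_\mu/[m']_\mu$ lies in $(0,1]$. At least $\min(j,d)$ cells have $v\le d$, and each such cell contributes a factor at most $1-(m'-m)/(3d)$. ∎

**Lemma S.3 (Anti-concentration).** *Given $K,R>1$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If $g$ is a real polynomial in any number of standard Gaussians, with $\mathbb Eg=1$ and $\sum_lR^l\|g^{(l)}\|_2^2\le K$, then $\mathbb P(|g|\le\delta)\le\varepsilon$.*

*Proof.* For independent standard Gaussian vectors $Y,Y'$, consider the stationary process $G(\theta)=g(Y\cos\theta+Y'\sin\theta)$. The contribution $G_l$ of $g^{(l)}$ is a trigonometric polynomial of degree at most $l$. Its mean square on the circle has expectation $\|g^{(l)}\|_2^2$.

Choose $\tau>0$ with $e^{2\tau}<R$. On the strip $|\operatorname{Im}\theta|<\tau$,
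$$|G|\le V:=\sum_l\sqrt{2l+1}\,e^{l\tau}\|G_l\|_{L^2(d\theta/2\pi)}.$$
By Cauchy–Schwarz, $\mathbb EV^2\le K'$ for a constant $K'=K'(K,R)$.

Consider the $2\pi$-periodic functions that are analytic in this strip, are bounded there by $v$, and reach modulus at least $1/2$ on the real line. Let $\omega(\delta,v)$ be the supremum, over this class, of the fraction of the circle on which the modulus is at most $\delta$. Then $\omega(\delta,v)\to0$ as $\delta\downarrow0$. Otherwise Montel's theorem would give a nonzero analytic function vanishing on a real set of positive measure.

The Paley–Zygmund inequality gives $\mathbb P(g\ge1/2)\ge1/(4K)$. Using the independence of $G(0)$ and $G(\pi/2)$, and then stationarity,
$$\frac{\mathbb P(|g|\le\delta)}{4K}\le\mathbb P\Big(|G(0)|\le\delta,\ \max_{\mathbb R}|G|\ge\tfrac12\Big)\le\frac{K'}{v^2}+\omega(\delta,v).$$
Choose $v$ large and then $\delta$ small. ∎

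## S.4. Proof of Theorem 6

Let $\mathcal A$ be the family of sets meeting every quota, and put $p_i=\alpha_b/r$ for $i$ in block $b$. There are $O(d)$ columns, so the hypothesis forces $t=O(1)$. Take $f$ from (4). Lemmas 5(ii) and S.1(i), applied along convergent subsequences, give
$$\|f\|_2^2\le e^{-3\eta d/4}|\mathcal A|$$
for large $d$. Define
$$L=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}f(Y_A),\qquad L_i=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}(\mathbf 1_{i\in A}-p_i)f(Y_A).$$
When $L>0$, sampling $A$ proportionally to $f(Y_A)$ achieves the required gap, with inclusion probabilities $p_i+L_i/L$. We show that these errors are uniformly small and then remove them.

**Step 1 (Hermite coefficients).** Let $A,A'$ be independent and uniform in $\mathcal A$, with overlap $O=|A\cap A'|$. Set $m_q=\lfloor(1-q\varepsilon)d\rfloor$ for $q=1,2,3$. If $O>m_3$, the two sets differ in at most $7\varepsilon d$ places for large $d$. For small fixed $\varepsilon$, at most $e^{\eta d/4}$ sets are that close to a given one. Define
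$$y_j=\mathbb P(O>m_3)\|f^{(2j)}\|_2^2,\qquad z_j=\zeta_j(m_1),\qquad \theta=1-\varepsilon/4.$$
Then $\sum_jy_j\le e^{-\eta d/2}$. Lemma S.1(ii) gives $\sum_jz_j\le C$, and Lemma S.2 gives $\psi_j(m_2)\le\theta^{\min(j,d)}z_j$. Conditioning on the common columns,
$$\|L^{(2j)}\|_2^2=\mathbb E\psi_j(O)\le\theta^{\min(j,d)}z_j+y_j.\tag{5}$$

Let $O'$ be the overlap outside the block containing $i$. It is independent of the centered variable $(\mathbf 1_{i\in A}-p_i)(\mathbf 1_{i\in A'}-p_i)$. Hence
$$\|L_i^{(2j)}\|_2^2=\mathbb E\big[(\mathbf 1_{i\in A}-p_i)(\mathbf 1_{i\in A'}-p_i)(\psi_j(O)-\psi_j(O'))\big].$$
We have $0\le O-O'\le r$. On $\{O\le m_3\}$, convexity bounds $\psi_j(O)-\psi_j(O')$ by $r\psi_j(m_2)/(m_2-m_3)$. Therefore
$$\|L_i^{(2j)}\|_2^2\le Cd^{-1}\theta^{\min(j,d)}z_j+y_j.\tag{6}$$

**Step 2 (Uniformly small bias).** Let $g$ and $g_i$ be the parts of $L$ and $L_i$ of degree at most $2d$. By (5) and (6), the remainders have exponentially small $L^2$ norms. They are therefore simultaneously $o_{\mathbb P}(1)$.

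Fix $R>1$ with $R^2\le\min(\theta^{-1},e^{\eta/4})$. The same estimates give
$$\sum_lR^l\|g^{(l)}\|_2^2\le C,\qquad \sum_lR^l\|g_i^{(l)}\|_2^2\le C/d.$$
Since $\mathbb Eg=1$ and $L\ge0$, Lemma S.3 shows that $\lim_{\delta\downarrow0}\limsup_d\mathbb P(L\le\delta)=0$. With $q=1+R>2$, Tool 1(d) gives
$$\mathbb E\max_i|g_i|^q=O(d^{1-q/2})\to0.$$
Thus $L>0$ with high probability, and the errors $b_i=L_i/L$ satisfy $\max_i|b_i|\to0$ in probability.

**Step 3 (Exact correction).** If $L>0$, put $\delta=r\max_i|b_i|$. If $L=0$ or $\delta\ge1$, draw $A$ uniformly from $\mathcal A$. Otherwise, with probability $1-\delta$, draw $A$ proportionally to $f(Y_A)$. With probability $\delta$, apply sorted rounding to the numbers
$$p_i-(1-\delta)b_i/\delta.$$
These lie in $[0,1]$ and sum to $d+k$, because $\sum_ib_i=0$. In every case the conditional inclusion probabilities equal $p_i$. The draw proportional to $f$ is used with high probability. ∎

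## S.5. Proof of Theorem 2

We first account for multiplicities. If $Z$ has full row rank and $D$ is positive definite, then
$$y^\top(ZDZ^\top)^{-1}y=\min\{z^\top D^{-1}z:Zz=y\}.\tag{7}$$

**Lemma S.4 (Adjoining fixed survivors).** *Let $F,G$ be disjoint deterministic index sets, with $|F|=d-d'$ and $\liminf d'/d>0$. Fix counts $n_i\ge1$ on $F$. In an orthonormal basis determined by $X_F$, write*
$$X_F=\begin{pmatrix}R\\0\end{pmatrix},\qquad X_G=\begin{pmatrix}U\\Y\end{pmatrix},$$
*with $R$ square. Choose $A\subset G$ of size $d'+k$, where $0\le k=o(d)$, using only $Y$ and independent randomness. Give $A$ counts one, and all remaining particles counts zero. If $0<t=o(d)$ and $Y_AY_A^\top\succeq tI_{d'}$ with high probability, then*
$$\lambda_{\min}(XDX^\top)\ge(1-o_{\mathbb P}(1))\frac{td'}{\sum_i\varphi(n_i)}.$$

*Proof.* The matrices $U$ and $Y$ are Gaussian, and independent of each other and of $X_F$. Fix $\varepsilon>0$. For a fixed set of $d'+k$ columns of $Y$, with singular values $\sigma_i$, the statistic
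$$\sum_i\min\{1,(2-\sigma_i/(\delta\sqrt{d'}))_+\}$$
is $\delta^{-1}$-Lipschitz. By the Marchenko–Pastur law, its mean is at most $\varepsilon d'/2$ for small $\delta$ and large $d$. Tool 1(a) and a union bound over $2^N$ sets show that, with high probability, every such submatrix has at most $\varepsilon d'$ singular values below $\delta\sqrt{d'}$. Then $\|Y_A^+\|_F^2\le\varepsilon d'/t+\delta^{-2}$. As $\varepsilon$ is arbitrary, $\|Y_A^+\|_F^2=o_{\mathbb P}(d/t)$.

Put $K=D_F^{-1/2}R^{-1}$, where $D_F=\operatorname{diag}(n_i)_{i\in F}$. Tool 1(b) gives $\|K\|=O_{\mathbb P}(d^{-1/2})$. Each diagonal entry of $(X_F^\top X_F)^{-1}$ is the reciprocal of a $\chi^2_{d'+1}$ variable, so
$$\|K\|_F^2=\frac{1+o_{\mathbb P}(1)}{d'}\sum_{i\in F}n_i^{-1}.$$
Given $(X_F,Y,A)$, the matrix $U_A$ is Gaussian. Tools 1(a) and 1(c) yield
$$\|KU_AY_A^+\|\le(\|K\|_F+o_{\mathbb P}(1))\,t^{-1/2}.$$
For a unit vector $y=(y_1,y_2)$, insert $z_A=Y_A^+y_2$ and $z_F=R^{-1}(y_1-U_Az_A)$ in (7). We obtain
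$$\lambda_{\min}(XDX^\top)^{-1}\le t^{-1}+(\|K\|+\|KU_AY_A^+\|)^2\le\frac{1+\|K\|_F^2+o_{\mathbb P}(1)}t.$$
The claim follows from $d'+\sum_{i\in F}n_i^{-1}\le\sum_i\varphi(n_i)$. ∎

Suppose first that $k_N/\sqrt N\to\kappa\in[0,\infty]$.

**Case $\kappa=\infty$.** Use sorted rounding and condition on its outcome. Let $A=G$ be the particles of count one, and let $F$ be the other survivors. By (3) and (A3), $d'\asymp N$. Tool 1(b) permits $t=(1-\varepsilon)k_N^2/(4d')$ in Lemma S.4. Since $x_N\sim k_N/2$, the conclusion follows.

**Case $\kappa<\infty$.** Fix $r\ge2$ and proceed as follows.

1. Apply sorted rounding to $(r\lambda_i)$ and divide by $r$, obtaining $(\widetilde\lambda_i)$.
2. For each $1\le\alpha<r$, group the particles with $\widetilde\lambda_i=\alpha/r$ into as many blocks of size $r$ as possible, each with quota $\alpha$. Let $G$ be the union of the blocks.
3. The numbers $\widetilde\lambda_i$ outside $G$ have integer sum. Apply sorted rounding to them, and let $F$ be the resulting survivors.
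4. Form $Y$ as in Lemma S.4, choose $A\subset G$ by Theorem 6, and give its elements count one.

Each step preserves the total and the conditional means, so (A1)–(A2) hold. Each count lies in $\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$. Step 1 keeps each sum in (3) between its floor and its ceiling, and Steps 3 and 4 round it to one of these integers. Hence (3) holds for the final counts. With $d'=d-|F|$, the excess $k'=\sum_b\alpha_b-d'$ is therefore $\lfloor k_N\rfloor$ or $\lceil k_N\rceil$.

It remains to choose $t$ in Step 4. Put $\rho_\alpha=\int(1-|r\lambda-\alpha|)_+\,\rho(d\lambda)$. Applying (3) to Step 1 gives, uniformly over its outcomes,
$$\frac{d'}N\to\sum_{\alpha=1}^{r-1}\frac{\alpha\rho_\alpha}r>0,\qquad \frac1N\sum_b\log\binom r{\alpha_b}\to H_r:=\sum_{\alpha=1}^{r-1}\frac{\rho_\alpha}r\log\binom r\alpha.$$
Stirling's formula shows that $H_r\to H$ as $r\to\infty$.

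Given $0<H'<H$, take $r$ with $H_r>H'$. Let $I(k_N,x_N')=NH'$ and $t=x_N'^2/d'$. Along every sequence of outcomes of Steps 1–3, Theorem 6 applies with dimension $d'$ and excess $k'$. For the finitely many initial $N$ at which the construction may be undefined, use sorted rounding. Lemma S.4 gives
$$\lambda_{\min}(S)\ge(1-o_{\mathbb P}(1))\frac{x_N'^2}{\Phi N^2}.$$
The limit of $x_N'/x_N$ tends to one as $H'\uparrow H$.

**Assembly.** For fixed $\varepsilon$, take the supremum of $\mathbb P(\lambda_{\min}(S)\ge(1-\varepsilon)\gamma_N)$ over the schemes that satisfy (3) and have counts in $\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$. Every subsequence has a further subsequence covered by one of the two cases, so this supremum tends to one. Let $\varepsilon$ decrease sufficiently slowly with $N$, and choose nearly maximizing schemes. By (3), they are regular and rank-preserving, and have the stated count law. ∎

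## S.6. Proof of Theorem 3

Put $s=(N+k_N^2)^{1/2}$. For a count vector with survivor set $A$, define
$$J=\frac{|A|-d}s,\qquad T=\frac1N\sum_i\varphi(n_i),\qquad \Xi=\frac{\sqrt{NT\,\lambda_{\min}(XDX^\top)}}s.$$
By Cauchy–Schwarz, $d^2/N^2\le T\le1$ whenever $J\ge0$.

**Lemma S.5 (A bound for all count vectors).** *Fix $K,\varepsilon>0$. Let $Q$ be a deterministic law on subsets of $\{1,\dots,N\}$ with $-\log Q(A)\le KN$ for all $A$. With high probability, every count vector satisfying (A1) and $0\le J\le K$ obeys*
$$I\big(J,\Xi/(1+\varepsilon)\big)\le-s^{-2}\log Q(A)+\varepsilon.$$
*For a single random count vector independent of $X$, the right side may be replaced by $\varepsilon$.*

*Proof.* Fix the counts, and restrict $D$ to $A$. Let $\ell_1,\dots,\ell_q$ be the least eigenvalues of $X_AX_A^\top$, with corresponding right singular vectors $v_1,\dots,v_q$. Let $E=\ker X_A$, let $\Pi$ be the orthogonal projection onto $D^{-1/2}E$, and set $B=D^{-1/2}(\mathrm{Id}-\Pi)D^{-1/2}$. Then
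$$\min_{e\in E}(v+e)^\top D^{-1}(v+e)=v^\top Bv.$$
Applying (7) to the left singular vectors gives
$$\lambda_{\min}(XDX^\top)^{-1}\ge\frac1{\ell_q}\cdot\frac1q\sum_{l=1}^qv_l^\top Bv_l.$$

We have $0\preceq B\preceq\mathrm{Id}$, $BE=0$, and $\operatorname{tr}B\ge NT-Ks=(1-o(1))NT$. Given $E$, the $v_l$ form a uniform frame in the $d$-dimensional space $E^\perp$. Their average above has mean $\operatorname{tr}B/d$ and is $(2/\sqrt q)$-Lipschitz.

There are at most $4^N$ count vectors. By Tool 1(e), a sufficiently large fixed $q$ therefore ensures that, with high probability,
$$\Xi\le(1+\varepsilon)\sqrt{d\,\ell_q}/s\tag{8}$$
for all of them with $0\le J\le K$.

For each $A$, define $x_A$ by $I(J,x_A)=-s^{-2}\log Q(A)+\varepsilon$. The pairs $(J,x_A)$ lie in a compact subset of $[0,\infty)\times(0,\infty)$. Lemma 5(i) thus holds uniformly, and for large $N$,
$$\mathbb P\big(\sqrt{d\,\ell_q}/s\ge x_A\big)\le Q(A)e^{-\varepsilon s^2/2}.$$
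Sum over $A$ and use (8). For counts independent of $X$, condition on them and take $I(J,x_A)=\varepsilon$. No sum over $A$ is then needed. ∎

**Step 1 (Reduction).** Pass to a subsequence on which $k_N/s\to a$ and $N/s^2\to\beta$. Then $x_N/s\to\xi>0$, where $\xi\ge a/2$ solves $I(a,\xi)=\beta H$. Suppose that, for some $y>0$,
$$\mathbb P\Big(\lambda_{\min}(S)\ge\frac{y^2s^2}{\Phi N^2}\Big)\to1.\tag{9}$$
It suffices to prove $y\le\xi$ for (i), $y\le\xi\sqrt\Phi/p_*$ for (ii), and $y\le a/2$ for (iii). The event in (9) is $\{\Xi\ge y\sqrt{T/\Phi}\}$.

**Step 2 (Constraints from unbiasedness).** Let $\pi_i=\mathbb P(n_i>0)$ and $p_i=\min(\lambda_i,1)$. Unbiasedness and rank preservation give
$$J\ge0,\qquad \mathbb EJ\le k_N/s,\qquad \pi_i\le p_i,\qquad \sum_i(p_i-\pi_i)\le k_N.$$
The function $\varphi(u)-\frac32\min(u,1)$ is convex, since its successive slopes are $-\frac12,-\frac12,-\frac16,-\frac1{12},\dots$. Jensen's inequality yields
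$$\mathbb ET\ge\frac1N\sum_i\varphi(\lambda_i)-\frac{3k_N}{2N}=\Phi-o(1).\tag{10}$$

Fix $0<\eta<1/2$. Let $Q$ include the particles independently, with the probabilities $p_i$ clipped to $[\eta,1-\eta]$. The expectation of $-\log Q(A)$ is affine in the $\pi_i$, with slopes bounded in modulus by $\log(1/\eta)$. Hence
$$\mathbb E[-\log Q(A)]\le\sum_ih(\lambda_i)+Nh(\eta)+k_N\log(1/\eta).\tag{11}$$

**Step 3 (Conclusion).** Apply Lemma S.5 with $K=\max\{2y/\sqrt\Phi,\log(1/\eta)\}$. The variable $I(J,y\sqrt{T/\Phi}/(1+\varepsilon))$ is bounded, and it vanishes when $J>K$. Take expectations, use (9) and (11), and let $\varepsilon,\eta\downarrow0$. This gives
$$\limsup_N\mathbb E\,I\big(J,y\sqrt{T/\Phi}\big)\le\beta H.\tag{12}$$

For a regular sequence, $T$ converges in probability to a constant, which is at least $\Phi$ by (10). Convexity and monotonicity in the first argument turn (12) into $I(a,y)\le\beta H$.

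If $k_N=o(\sqrt N)$, then $a=0$ and $J\to0$ in probability. Since $I(0,x)=x^2/2$, (10) and (12) give the same inequality without regularity. In both cases $y\le\xi$, proving (i).

In general $T\ge p_*^2-o(1)$, so (12) gives $I(a,yp_*/\sqrt\Phi)\le\beta H$. This proves (ii).

For weight-only schemes, the last part of Lemma S.5 replaces the right side of (12) by zero. The argument for (i) then gives $I(a,y)=0$, so $y\le a/2$. This proves (iii). ∎

## S.7. Proof of Corollary 4

Divide the first equation in (1) by $N$ when $\kappa<\infty$, and by $k_N^2$ when $\kappa=\infty$. Homogeneity, continuity and strict monotonicity of $I$ give the three limits. The expansion in (ii) follows from $I(\kappa,\kappa(1+u)/2)=(1+O(u))\kappa^2u^3/12$ as $u\downarrow0$. ∎
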